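# Confidence intervals for time-dependent treatment effects when adjustment sets omit past treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-dependent adjustment sets that leave out earlier covariates and treatments have been proposed as a way to gain precision. We ask whether confidence intervals based on them can be trusted. For discrete data, the answer is governed by one integer $k$: the distance from the contrasted treatments to the outcome in a graph built from the adjustment sets. The estimation error can be of order $n^{-k/2}$, and the Wald interval is uniformly valid for all state spaces exactly when $k=1$. Profile likelihood intervals are uniformly valid with a critical value of order $k$, whatever the numbers of visits and covariate strata. If the regimes differ on one run of consecutive visits, a chi-square quantile with $\lceil k/2\rceil$ degrees of freedom suffices. The order $k$ is sharp. In every graph, the critical value $ck$ gives worst-case coverage at most $De^{-ck}$, where $c>0$ is an absolute constant and $D$ counts the covariate strata at one visit.

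## 1 Introduction

A causal graph usually offers several ways to remove confounding, and they differ in precision. For a single treatment, Henckel et al [1] and Rotnitzky and Smucler [2] showed how to read the most precise adjustment set from the graph. For time-dependent treatments, Rotnitzky and Smucler studied cumulative sets, for which each regression includes all past treatments and all covariates selected earlier. Adenyo et al [3] removed this requirement. They proposed a particular sequence of sets, $\bar{\boldsymbol O}$, that discards a variable once later variables have absorbed its effect on the outcome.

Discarding a treatment has a consequence that variance comparisons do not reveal. Two regimes that differ only in that treatment now share their later regressions. Their contrast becomes a sum of products of estimated effects, and its gradient can vanish at distributions that satisfy positivity.

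The simplest problem of this kind is inference on a product of two coefficients in mediation analysis [4]. Limit laws at fixed singular points were studied by Drton [5] for likelihood ratio tests and by Drton and Xiao [6] for Wald tests. Confidence intervals also require control near such points. Andrews and Mikusheva [7] obtain this control from a curvature bound. When the curvature is large, their critical value approaches that of the projection method, which grows with the number of parameters.

The closest work is that of Bei and Navjeevan [8]. They show that the usual $\chi^2_1$ critical value is valid for the minimum distance statistic in certain two-parameter problems, including a product of two independent estimates. For more parameters they propose a bootstrap, under the assumption of a nonsingular Hessian. Contrasts based on $\bar{\boldsymbol O}$ fall outside these results, because they can have singular Hessians and can be degenerate to any order.

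In this paper, we show that a graph distance determines the order of the critical value that such contrasts require. The contrast may be a polynomial of much higher degree than this distance. Our main structural result is that, for regimes differing on one run of visits, every local limit of the contrast is affine in each of $k$ independent groups of parameters. We also give a construction, available in every graph, that forces the critical value to grow linearly in $k$.

Section 2 introduces the notation and the estimator. Section 3 defines the distance and the interval. Section 4 states the results and illustrates them, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Background

Let $\mathcal G$ be a causal directed acyclic graph (DAG) whose vertices, in topological order, are
$$(\boldsymbol X_0,A_0,\dots,\boldsymbol X_T,A_T,Y).$$
Here $\boldsymbol X_t$ is a set of covariates, $A_t$ is a treatment and $Y$ is a real outcome. Every variable is observed and takes finitely many values, at least two. Let $\mathcal M$ be the set of strictly positive distributions that factorize according to $\mathcal G$. We observe $n$ independent draws from some $P\in\mathcal M$.

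A directed path to $Y$ is *proper* if its interior vertices are covariates. We assume that every treatment has a proper path. Fix two distinct regimes $\boldsymbol a,\boldsymbol a'$, and put
$$J=\{t:a_t\ne a_t'\},\qquad \boldsymbol A_J=\{A_t:t\in J\},\qquad t^*=\max J.$$
The target is $\Delta=\mathbb E(Y^{\boldsymbol a})-\mathbb E(Y^{\boldsymbol a'})$.

Unwinding the recursion in [3] gives the following description of $\bar{\boldsymbol O}=(\boldsymbol O_0,\dots,\boldsymbol O_T)$. The set $\boldsymbol O_t$ consists of the vertices preceding $A_t$ that have a proper path whose interior vertices all follow $A_t$. Write
$$\boldsymbol S_t=\boldsymbol O_t\cup\{A_t\},\qquad \boldsymbol N_t=\boldsymbol O_t\cap\boldsymbol X_t,\qquad \boldsymbol S_{-1}=\emptyset,\qquad \boldsymbol N_{T+1}=\boldsymbol X_{T+1}=\{Y\}.$$
We use three consequences of this description.

- **(F1)** $\boldsymbol O_t\subseteq\boldsymbol S_{t-1}\cup\boldsymbol N_t$. A discarded variable therefore never returns.
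- **(F2)** The law of $\boldsymbol N_t$ given all variables preceding $\boldsymbol X_t$ depends only on $\boldsymbol S_{t-1}$, and is unchanged by interventions on treatments. This holds because each ancestor of $\boldsymbol N_t$ in $\boldsymbol X_t$ has its parents in $\boldsymbol X_t\cup\boldsymbol S_{t-1}$.
- **(F3)** The last vertex in $\boldsymbol X_t$ of a proper path belongs to $\boldsymbol N_t$. In particular, $\boldsymbol S_{t-1}\subseteq\boldsymbol S_t$ when $\boldsymbol N_t$ is empty.

A *stage* is an index $t$ with $\boldsymbol N_t\ne\emptyset$. A *row* of stage $t$ is a probability vector $\theta_{t,\boldsymbol s}=P(\boldsymbol N_t=\cdot\mid\boldsymbol S_{t-1}=\boldsymbol s)$. The collection $\theta$ of all rows lies in a product of simplices $\Theta$. We use all entries but one of each row as coordinates. By (F1) and (F2), the g-formula [9] becomes
$$\mathbb E(Y^{\boldsymbol a})=\sum y\prod_t\theta_{t,\boldsymbol s_{t-1}}(\boldsymbol n_t),\tag{1}$$
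where the sum is over the values of the $\boldsymbol N_t$ and treatments are set to $\boldsymbol a$. Thus $\Delta=\Delta(\theta)$ is a polynomial that is affine in each stage.

Let $\hat\theta$ consist of the empirical conditional frequencies, with empty rows filled in arbitrarily. Then $\hat\Delta=\Delta(\hat\theta)$ is the estimator obtained from saturated sequential regressions on $\bar{\boldsymbol O}$. Let $\Sigma$ be block diagonal over rows, each block being the multinomial covariance of $\theta_{t,\boldsymbol s}$ divided by $P(\boldsymbol S_{t-1}=\boldsymbol s)$. Fix $0<\alpha<1/2$ and let $z$ be the upper $\alpha/2$ normal quantile. The Wald interval is
$$\hat\Delta\pm z\hat\sigma/\sqrt n,\qquad \hat\sigma^2=\nabla\Delta(\hat\theta)^\top\hat\Sigma\,\nabla\Delta(\hat\theta).$$

The variance comparisons in [3] use an influence function weighted by products of inverse propensity scores. For non-cumulative sets, this is in general not the influence function of $\hat\Delta$, whose weights are ratios of marginal probabilities as in [10]. We use the sets of [3] but none of its variance statements.

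**Definition 1.** An interval $C_n$ is *honest* if
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal K}P\{\Delta(P)\in C_n\}\ge1-\alpha$$
for every compact $\mathcal K\subset\mathcal M$.

All cell probabilities are bounded away from zero on $\mathcal K$. The failures described below are therefore unrelated to lack of overlap.

## 3 Proposal

### 3.1 The depth of a contrast

**Definition 2.** Let $\mathcal G^+$ be the graph with an arrow from every member of $\boldsymbol S_{t-1}$ to every member of $\boldsymbol N_t$, for each stage $t$. The *depth* $k$ of the contrast is the smallest number of arrows on a directed path from $\boldsymbol A_J$ to $Y$ in $\mathcal G^+$.

The depth equals one exactly when a contrasted treatment is a parent of $Y$. It is at most the length of any proper path from $\boldsymbol A_J$ in $\mathcal G$, and at most $T+1$.

**Example 1 (Part 1).** Example 2 of [3] has the ordering $(H,A_0,R,Q,A_1,Y)$ and the arrows
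$$A_0\to R\to Q\to Y,\qquad H\to R,\qquad H\to A_1\to Y.$$
Here $\boldsymbol O_0=\{H\}$ and $\boldsymbol O_1=\{Q\}$. A contrast that changes $A_1$ has depth one. A contrast that changes only $A_0$ has depth two, through the path $A_0\to Q\to Y$ of $\mathcal G^+$.

### 3.2 A profile likelihood interval

Let $\ell_n(\theta)$ be the sum over individuals of $\sum_t\log\theta_{t,\boldsymbol S_{t-1}}(\boldsymbol N_t)$. Define
$$\Lambda_n(d)=2\Big\{\ell_n(\hat\theta)-\sup_{\theta\in\Theta:\,\Delta(\theta)=d}\ell_n(\theta)\Big\},\qquad C_n(q)=\{d:\Lambda_n(d)\le q\}.$$
The set $C_n(q)$ is an interval, since it is the image of a convex set under $\Delta$. It uses the same tables of counts as $\hat\Delta$. What remains is to choose $q$.

## 4 Coverage of the intervals

Honesty can be checked along convergent sequences $P_n\to P$ in $\mathcal M$. Write $\theta_n=\theta(P_n)$ and
$$g_n(h)=\Delta(\theta_n+h/\sqrt n)-\Delta(\theta_n).$$
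Let $F_n$ be the largest absolute coefficient of this polynomial. Every subsequence has a further subsequence along which $g_n/F_n$ converges. We call its limit $f$ a *local limit*. It is nonzero and satisfies $f(0)=0$, and each of its monomials contains at most one coordinate from each stage.

**Lemma 4.1 (Gaussian approximation).** *Along a sequence with local limit $f$, and with $Z\sim N(0,\Sigma)$, we have jointly*
$$\frac{\hat\Delta-\Delta(\theta_n)}{F_n}\Rightarrow f(Z),\qquad \frac{\hat\sigma^2}{nF_n^2}\Rightarrow\nabla f(Z)^\top\Sigma\,\nabla f(Z),$$
$$\Lambda_n\{\Delta(\theta_n)\}\Rightarrow\min_{f(h)=0}(Z-h)^\top\Sigma^{-1}(Z-h).$$
*For fixed $q$, the length of $C_n(q)$ is $O_{P_n}(F_n)$.*

The next lemma connects local limits to the graph.

**Lemma 4.2 (Structure of local limits).**

1. *We have $\liminf n^{k/2}F_n>0$, and every local limit has degree at most $k$.*
2. *Suppose $J$ consists of consecutive integers. For every local limit $f$, the rows can be partitioned into at most $k$ groups such that $f$ is affine in each group.*

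The groups depend on the sequence $P_n$, and rows of the same stage may fall in different groups. The analyst does not need to find them. By the following lemma, only their number matters. Write $\bar\Phi$ for the standard normal tail function.

**Lemma 4.3 (Distance to a zero set).** *Let $Z$ be a standard Gaussian vector, $f$ a nonzero polynomial, and $\varrho$ the Euclidean distance from $Z$ to $\{f=0\}$.*

1. *If $f$ has degree at most $k$ and $\mathbb Ef(Z)=0$, then $P(\varrho>\sqrt{6k}+x)\le2\bar\Phi(x)$ for all $x\ge0$.*
2. *If $f(0)=0$ and the coordinates can be partitioned into $k$ groups in each of which $f$ is affine, then $\varrho^2$ is stochastically dominated by $\chi^2_{\lceil k/2\rceil}$.*

The case of two scalar groups in part 2 is the product case of Bei and Navjeevan [8], and we include a separate proof of it. Larger groups are reduced to scalars by splitting a Gaussian law into Gaussian laws centered on the zero set. This idea comes from Klartag [11], who used it for holomorphic functions.

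Together, the three lemmas give our main result.

**Theorem 4.4.** *For every graph, all finite state spaces and any two regimes, $C_n(q)$ is honest with*
$$q=\big(z+\sqrt{6k}\big)^2.$$
*If $J$ consists of consecutive integers, it is honest with $q=\chi^2_{\lceil k/2\rceil,\,1-\alpha}$.*

The second case covers changing a single treatment, comparing two starting times and comparing two stopping times. At the 95% level, it gives $q=3.84$ for $k\le2$, $q=5.99$ for $k\le4$ and $q=7.81$ for $k\le6$.

### 4.1 Sharpness

Let $D$ be the number of joint values of the covariates in $\boldsymbol O_{t^*}$, with $D=1$ if there are none.

**Theorem 4.5.**

1. *There is an absolute constant $c>0$ with the following property. For every graph, all finite state spaces and any two regimes, some convergent sequence $P_n$ in $\mathcal M$ satisfies*
$$\limsup_n P_n\{\Delta(P_n)\in C_n(ck)\}\le De^{-ck}.$$
*The Wald interval satisfies the same bound once $k$ exceeds a constant depending only on $\alpha$.*
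2. *For a given graph and pair of regimes, the Wald interval is honest for all finite state spaces if and only if $k=1$.*

In particular, if $k\ge c^{-1}\log(2D)$, the infimum $q^*$ of the honest critical values satisfies
$$ck\le q^*\le\big(z+\sqrt{6k}\big)^2 .$$

The larger critical value is needed only where the estimator is unusually precise. Let $\tilde C_n$ equal $C_n(z^2)$ if $\hat\sigma>n^{-1/4}$. Otherwise, let it equal $C_n(q)$ with $q$ from Theorem 4.4.

**Theorem 4.6.**

1. *The interval $\tilde C_n$ is honest. At any fixed $P$ with $\nabla\Delta\ne0$, its endpoints differ from the Wald endpoints by $o_P(n^{-1/2})$.*
2. *Along every convergent sequence in $\mathcal M$, the ratio of its length to $|\hat\Delta-\Delta|$ is bounded in probability.*
3. *Under the uniform distribution, $n^{k/2}\hat\Delta$ converges in law to an almost surely nonzero limit, and $\tilde C_n$ has length $O_P(n^{-k/2})$. If $\mathcal G$ has a proper path from $\boldsymbol A_J$ with $k$ arrows, then no honest interval has length $o_P(n^{-k/2})$ under this distribution.*

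### 4.2 Illustrations

**Example 1 (Part 2).** Take binary variables and change only $A_0$. Then $\Delta$ is the $H$-standardized effect of $A_0$ on $Q$ multiplied by the effect of $Q$ on $Y$. When both effects vanish, the error of $\hat\Delta$ is of order $1/n$. When both are of order $n^{-1/2}$, expansion (7) of the Appendix shows that the Wald interval can undercover. The ordinary profile interval $C_n(z^2)$ is honest. This last conclusion holds for every study with two treatment times, since then $k\le2$ and $J$ is consecutive.

**Example 2.** Let $\boldsymbol X_0$ be empty, and let $X_1,\dots,X_T$ and $X_{T+1}=Y$ be binary. Take the arrows $X_t\to A_t$ and $X_t\to X_{t+1}$ for $1\le t\le T$, and $A_t\to X_{t+1}$ for $0\le t\le T$. Change only $A_0$. Then $\boldsymbol O_t=\{X_t\}$ for $t\ge1$, and $k=T+1$. The Appendix shows that $C_n(z^2)$ is not honest as soon as $k\ge4$.

If each $X_t$ also affects $X_{t+2},\dots,X_{t+p}$, the depth falls to $1+\lceil T/p\rceil$. Adding only the arrow $X_1\to Y$ gives $k=2$. The contrast still has degree $T+1$, but the $\chi^2_1$ critical value is now honest for every $T$.

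## 5 Conclusion

Omitting past treatments from adjustment sets can change both the rate of convergence of a contrast and the calibration of its confidence intervals. We have shown that one graph distance governs both effects. It can be computed before any data are seen, and it gives a critical value that does not depend on the number of covariate strata.

Our results concern finite state spaces, saturated regressions and a fixed graph as $n$ grows. Continuous covariates would require a separate analysis of the errors in the fitted regressions. We have not optimized the constants, and we do not know whether the factor $D$ in Theorem 4.5 is needed. For consecutive $J$, one degree of freedom always suffices when $k\le2$ and can fail when $k\ge4$. Two always suffice when $k=3$, and whether one does remains open.

## Appendix

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. We use two classical facts about a standard Gaussian vector $Z$.

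- *Isoperimetry* [12]. If $P(Z\in E)\ge\Phi(u)$, then $P\{\operatorname{dist}(Z,E)>r\}\le\bar\Phi(u+r)$ for all $r\ge0$.
- *Hypercontractivity* [13, Chapter 5]. If $f$ is a polynomial of degree at most $k$, then $\mathbb Ef(Z)^4\le9^k\{\mathbb Ef(Z)^2\}^2$.

### Proof of Lemma 4.1

By (F2), the residuals $1\{\boldsymbol S_{t-1}=\boldsymbol s\}\,[1\{\boldsymbol N_t=\boldsymbol v\}-\theta_{t,\boldsymbol s}(\boldsymbol v)]$ have mean zero given the past. Residuals from different rows are therefore uncorrelated. The Lindeberg theorem gives $Z_n=\sqrt n(\hat\theta-\theta_n)\Rightarrow Z$. By the Skorokhod representation, we may assume that $Z_n$ and the empirical frequencies converge almost surely. The first two limits follow from $\hat\Delta-\Delta(\theta_n)=g_n(Z_n)$ and $\nabla g_n(Z_n)=\nabla\Delta(\hat\theta)/\sqrt n$.

By Taylor expansion, $2\{\ell_n(\hat\theta)-\ell_n(\theta_n+h/\sqrt n)\}$ converges to $(Z-h)^\top\Sigma^{-1}(Z-h)$, uniformly for bounded $h$. By Pinsker's inequality, it is eventually at least a fixed positive multiple of $|Z_n-h|^2$ on its whole domain. Its sublevel sets are thus bounded, which proves the claim about length. Since $g_n(0)=0$, its minimizers over $\{g_n=0\}$ are also bounded.

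Any limit point of zeros of $g_n$ is a zero of $f$. Conversely, $f$ is nonconstant and affine in each coordinate, hence harmonic. It therefore takes both signs in every ball around one of its zeros. So does $g_n$ for large $n$, and hence every zero of $f$ is a limit of zeros of $g_n$. The constrained minima therefore converge. ∎

### Proof of Lemma 4.2

**Part 1.** Take a shortest path from $\boldsymbol A_J$ to $Y$ in $\mathcal G^+$. Let its $k$ stages vary, and fix the others at $\theta(P)$. This restriction of $\Delta$ is a polynomial of degree at most $k$.

The restriction is not constant. It vanishes if the rows of $Y$ make $Y$ constant. It is nonzero if each variable on the path deterministically takes one of two values according to the value of its predecessor, so that $Y$ records which regime was followed.

Hence some derivative of $\Delta$ of order between $1$ and $k$ is nonzero at $\theta(P)$. By continuity, $\liminf n^{k/2}F_n>0$. The coefficients of degree $j$ in $g_n$ are $O(n^{-j/2})$, so $f$ has degree at most $k$.

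**Part 2.** We first factor the derivatives of $\Delta$. For a row $i=(t,\boldsymbol s)$, let $p_i^{\boldsymbol a}(\theta)$ be the probability of $\boldsymbol S_{t-1}=\boldsymbol s$ under regime $\boldsymbol a$. It is a polynomial in earlier stages, and it is zero if $\boldsymbol s$ disagrees with $\boldsymbol a$. Let $x$ be a coordinate of row $i$, and let $j$ be a row of a later stage. From (1) and (F1),
$$\partial_x\mathbb E(Y^{\boldsymbol a})=p_i^{\boldsymbol a}v_x^{\boldsymbol a},\qquad \partial_xp_j^{\boldsymbol a}=p_i^{\boldsymbol a}m_{xj}^{\boldsymbol a}.$$
Here $v_x^{\boldsymbol a}$ is the change in the conditional mean of $Y$ when $\boldsymbol N_t$ moves from its reference value to the value indexed by $x$. It is a polynomial in later stages. Likewise, $m_{xj}^{\boldsymbol a}$ is the change in the conditional probability of reaching row $j$, and is a polynomial in the intervening stages.

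Since $J$ is consecutive, (F1) shows that the indices $t$ for which $\boldsymbol S_{t-1}$ meets $\boldsymbol A_J$ form an interval. There are three kinds of rows.

- Before this interval, $p_i^{\boldsymbol a}=p_i^{\boldsymbol a'}$.
- Within it, at least one of $p_i^{\boldsymbol a}$ and $p_i^{\boldsymbol a'}$ is identically zero.
- After it, $v_x$ and $m_{xj}$ do not depend on the regime.

Put $u_i=p_i^{\boldsymbol a}$ for rows of the first kind, and $u_i=p_i^{\boldsymbol a}-p_i^{\boldsymbol a'}$ otherwise. In all three cases,
$$\partial_x\Delta=u_iv_x,\qquad \partial_xu_j=u_im_{xj},\tag{2}$$
for some polynomials $v_x$ in later stages and $m_{xj}$ in intervening stages.

Set $\epsilon=n^{-1/2}$. For a polynomial $G$, let $\|G\|_n$ be the largest absolute coefficient of $h\mapsto G(\theta_n+\epsilon h)$. This quantity is bounded in $n$, and it is multiplicative for polynomials in disjoint sets of variables. By (2), the largest absolute coefficient of $g_n$ among monomials containing $h_x$ is
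$$\epsilon\,\|u_i\|_n\|v_x\|_n\le F_n.\tag{3}$$

Call a row *active* if one of its coordinates occurs in $f$. For such a coordinate, the two sides of (3) are of the same order. Part 1 then gives
$$\liminf_n\ \epsilon^{-(k-1)}\|u_i\|_n>0\quad\text{for every active row } i.\tag{4}$$

Define $i\prec j$ on active rows to mean $\|u_j\|_n=O(\epsilon\|u_i\|_n)$. This is a strict partial order. The last row of a chain of $l$ rows has $\|u\|_n=O(\epsilon^{l-1})$. By (4), every chain therefore has at most $k$ rows.

Now suppose a monomial of $f$ contains $h_xh_{x'}$, with $x$ in row $i$ and $x'$ in a later row $j$. By (2), $\partial_x\partial_{x'}\Delta=u_im_{xj}v_{x'}$. Since the monomial survives in the limit,
$$F_n=O\big(\epsilon^2\|u_i\|_n\|v_{x'}\|_n\big).$$
Inequality (3) for $x'$ gives $\epsilon\|u_j\|_n\|v_{x'}\|_n\le F_n$. Combining the two bounds yields $i\prec j$. The rows occurring in any one monomial therefore form a chain.

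As in Mirsky's theorem [14], group the active rows by the length of the longest chain ending at them. There are at most $k$ groups, and a chain meets each group at most once. Put the inactive rows in any group. Every monomial then contains at most one coordinate from each group. ∎

### Proof of Lemma 4.3

**Part 1.** We use a standard moment argument. Hölder's inequality gives $\mathbb Ef^2\le(\mathbb E|f|)^{2/3}(\mathbb Ef^4)^{1/3}$. Hypercontractivity then gives $(\mathbb E|f|)^2\ge9^{-k}\mathbb Ef^2$. Since $\mathbb Ef=0$,
$$\tfrac12\mathbb E|f|=\mathbb Ef^+\le\{P(f>0)\,\mathbb Ef^2\}^{1/2}.$$
It follows that $P(f>0)\ge9^{-k}/4\ge e^{-3k}/2\ge\bar\Phi(\sqrt{6k})$, and the same bound holds for $P(f<0)$. By isoperimetry, $Z$ is within $\sqrt{6k}+x$ of both sets, except with probability at most $2\bar\Phi(x)$. The closed ball of that radius around $Z$ then contains a zero of $f$.

**Part 2.** We use the following planar inequality, proved below. For $\mu\in\mathbb R^2$, let $\Gamma=\{(x,y):xy=\mu_1\mu_2\}$. If $W\sim N(\mu,I_2)$, then
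$$P\{\operatorname{dist}(W,\Gamma)>r\}\le2\bar\Phi(r)\qquad(r>0).\tag{5}$$

For $k=1$, the zero set contains a hyperplane through the origin, and the claim follows.

For $k=2$, choose a unit vector $e_1$ whose span contains $\nabla_1f(0,0)$. Decompose $Z_1=Z_1'+\xi_1e_1$ orthogonally. Then $f(Z_1',0)=0$. Next choose a unit vector $e_2$, as a measurable function of $Z_1'$, whose span contains $\nabla_2f(Z_1',0)$. Decompose $Z_2=Z_2'+\xi_2e_2$ in the same way. Then $f(Z_1',Z_2')=0$.

Given $(Z_1',Z_2')$, the pair $(\xi_1,\xi_2)$ is standard Gaussian, and
$$f(Z)=\beta_1\xi_1+\beta_2\xi_2+\beta_3\xi_1\xi_2$$
with fixed coefficients. If $\beta_3=0$, the zero set in this plane contains a line through the origin. Otherwise, (5) applies with $\mu=(\beta_2,\beta_1)/\beta_3$.

For $k>2$, let $z^*$ be a measurably chosen nearest point to $(Z_1,Z_2)$ in $\{f(\cdot,\cdot,0)=0\}$. Its squared distance is dominated by $\chi^2_1$. Given $(Z_1,Z_2)$, apply the induction hypothesis to $f(z^*,\cdot)$, which vanishes at the origin. This second squared distance is conditionally dominated by $\chi^2_{\lceil k/2\rceil-1}$. The sum of the two bounds $\varrho^2$. A restriction that vanishes identically contributes distance zero.

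**Proof of (5).** If $\mu_1\mu_2=0$, then $\Gamma$ contains a line through $\mu$. We may therefore assume by symmetry that $\mu_1\ge\mu_2>0$. Put
$$c_0=\mu_1\mu_2,\qquad r_0=|\mu|,\qquad K=\{xy\ge c_0,\ x>0\}.$$

*Step 1: curves of bounded curvature.* Consider a convex, continuously differentiable, piecewise smooth curve through $\mu$ that is unbounded in both directions. Suppose its radius of curvature $R$ is at least $r$, and its outer unit normal $\nu$ sweeps an open interval of angles of length $\pi/2$. Move the origin to $\mu$. Parametrize the curve as $p(\omega)$ by the angle of $\nu$, with $p(0)=0$ and $p'=R\nu'$.

The map $(\omega,u)\mapsto p+u\nu$, for $|u|<r$, has Jacobian $R+u>0$. It is injective, because for $\omega_1\ne\omega_0$,
$$\{p(\omega_1)-p(\omega_0)-u\nu(\omega_0)\}\cdot\nu'(\omega_1)=\int_{\omega_0}^{\omega_1}(R+u)\cos(\omega_1-\omega)\,d\omega\ne0.$$

Let $H=p\cdot\nu\ge0$ and $\tau=p\cdot\nu'$, so that $H'=\tau$ and $\tau'=R-H$. The last display with $\omega_0=u=0$ shows that $\tau$ has the sign of $\omega$ and diverges at both ends. Put $G(H)=\Phi(H+r)-\Phi(H-r)$. The image of the map has probability
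$$\int\!\!\int_{-r}^r\varphi(\tau)\varphi(H+u)(\tau'+H+u)\,du\,d\omega=\int\varphi(\tau)\{\tau'G(H)-G'(H)\}\,d\omega.$$
After integration by parts, the contribution of $\omega>0$ is
$$\tfrac12G(0)+\int_{\omega>0}\{-G'(H)\}\{\varphi(\tau)-\tau\bar\Phi(\tau)\}\,d\omega.$$
Both factors in the integrand are nonnegative. The range $\omega<0$ is treated in the same way. The image thus has probability at least $G(0)=1-2\bar\Phi(r)$.

*Step 2: the case $r\le r_0$.* Return to the original coordinates. The radius of curvature of $\partial K$ at $p$ is $|p|^3/(2c_0)\ge|p|\ge\sqrt{2c_0}$. If $r^2\le2c_0$, Step 1 applies directly to $\partial K$.

Otherwise, let $p_1,p_2$ be the two points of $\partial K$ of norm $r$, and put $s=(r^2+2c_0)^{1/2}$. The circle of radius $r$ centered at $o=(s,s)$ has equation
$$(x+y-s)^2=2(xy-c_0).$$
It therefore lies in $K$ and is tangent to $\partial K$ at $p_1$ and $p_2$. Replace the part of $\partial K$ between these points by the shorter circular arc. The new curve still passes through $\mu$, and Step 1 applies to it.

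It remains to check that each point $w=o+(r+u)\nu$, with $|u|<r$ and $\nu$ normal to the arc, is within $r$ of $\Gamma$. It is within $r$ of the arc, which lies in $K$. If $\nu_1$ is the normal at $p_1$, then $(w+r\nu_1-p_1)\cdot\nu_1=(r+u)\nu\cdot\nu_1>0$, so $w+r\nu_1\notin K$. The closed ball of radius $r$ around $w$ therefore meets $\partial K$.

*Step 3: four regions.* Put $\delta=\mu_1-\mu_2$, and let $\nu=-(\mu_2,\mu_1)/r_0$ be the normal at $\mu$. The closed $r_0$-neighborhood of $K$ is convex and is preserved by increasing either coordinate. It contains $\mu+r_0\nu=(\delta,-\delta)$ and, by symmetry, $(-\delta,\delta)$. It hence contains $\{x+y\ge0,\ x\ge-\delta,\ y\ge-\delta\}$. The reflected statement holds for $-K$.

Consequently, $\{\operatorname{dist}(\cdot,\Gamma)>r_0\}$ is the disjoint union of four open sets
$$E_1\subset K,\qquad E_2\subset-K,\qquad E_3\subset\{x>\delta,\ y<-\delta\},\qquad E_4\subset\{x<-\delta,\ y>\delta\}.$$
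We claim that each has probability at most $\bar\Phi(r_0)$. Each of $E_1$ and $E_2$ lies on one side of the tangent line at $\mu$, at distance more than $r_0$ from it. Reflection in the diagonal gives $P(E_4)\le P(E_3)$. Only $E_3$ remains.

Use polar coordinates $(\rho,\psi)$ around $\mu$, with $\psi$ measured counterclockwise from $\nu$. The direction $(0,-1)$ has angle $\psi_1\le\pi/4$, and points of $E_3$ satisfy $0<\psi<\psi_1+\pi/2$. We show that they also satisfy $\rho\cos(\psi/2)>r_0$.

- Suppose $\psi\le\pi/2$. By the circle equation in Step 2, the disc of radius $r_0$ centered at $\mu-r_0\nu$ lies in $K$. Hence $\rho^2+2r_0\rho\cos\psi>3r_0^2$. Since $\rho>r_0$,
$$2\rho^2\cos^2(\psi/2)\ge\rho^2+r_0\rho\cos\psi>(\rho^2+3r_0^2)/2>2r_0^2.$$
- Suppose $\psi>\pi/2$. Then $x>\mu_1$, so $(x,\mu_2)\in K$. Since $\psi-\psi_1\ge\psi/2$,
$$r_0<\mu_2-y=\rho\cos(\psi-\psi_1)\le\rho\cos(\psi/2).$$

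Thus $E_3$ meets each circle of radius $\rho>r_0$ in an angle of at most $2\arccos(r_0/\rho)$. A half-plane at distance $r_0$ meets it in exactly this angle, which proves the claim.

*Step 4: the case $r>r_0$.* Write $P(E_i)=\bar\Phi(t_i)$ with $t_i\ge r_0$. A point of $E_i$ farther than $r$ from $\Gamma$ is farther than $r-r_0$ from the complement of $E_i$. By isoperimetry and the log-concavity of $\bar\Phi$, such points have probability at most
$$\bar\Phi(t_i+r-r_0)\le P(E_i)\,\bar\Phi(r)/\bar\Phi(r_0).$$
Step 2 gives $\sum_iP(E_i)\le2\bar\Phi(r_0)$. Summing over $i$ proves (5). ∎

### Proof of Theorem 4.4

By compactness, it suffices to consider a convergent sequence with a local limit $f$. Standardize $Z$ separately within each row, which preserves the properties in Lemma 4.2. Distinct rows are independent, so $\mathbb Ef(Z)=f(0)=0$. Lemma 4.1 and the portmanteau theorem show that the lower limit of the coverage is at least $P(\varrho^2<q)$. The bounds of Lemma 4.3 are continuous in the threshold. With Lemma 4.2, they give $P(\varrho^2<q)\ge1-\alpha$ in both cases. ∎

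### Proof of Theorem 4.5

We use the following distributions. Take a proper path $V_0\to\dots\to V_M=Y$ in $\mathcal G$, with $V_0\in\boldsymbol A_J$. Choose functions $\zeta(V_j)$ with mean zero and variance one under the uniform law. Require that $\zeta(V_0)$ differ between the two regimes and that $\zeta(Y)$ be affine in $Y$. A *path law* has density
$$\prod_{j=1}^M\{1+\rho_j\zeta(V_{j-1})\zeta(V_j)\}$$
with respect to the uniform distribution. It belongs to $\mathcal M$ when the $\rho_j$ are small. Summing out an interior vertex multiplies the two adjacent coefficients.

**Part 1.**

*Step 1: levels.* Define the *level* of a stage $t$ as the distance from $\boldsymbol A_J$ to $\boldsymbol N_t$ in $\mathcal G^+$. Give $\boldsymbol A_J$ level zero.

Levels are nondecreasing over stages after $t^*$. To see this, let $t^*<t'<t$ and take a shortest path to $\boldsymbol N_t$. By (F1), its last vertex preceding $\boldsymbol X_{t'}$ belongs to $\boldsymbol S_{t'-1}$, so the level of $t'$ is at most that of $t$. By (F3), the levels after $t^*$ start at one and increase by at most one at a time. They end at $k$.

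Let $\boldsymbol B_l$ be the union of the $\boldsymbol N_t$ of level $l$ with $t>t^*$. Let $\boldsymbol B_0$ consist of the covariates in $\boldsymbol O_{t^*}$. In $\mathcal G^+$, the covariate parents of $\boldsymbol B_l$ lie in $\boldsymbol B_0\cup\boldsymbol B_{l-1}\cup\boldsymbol B_l$. Among $\boldsymbol B_1,\dots,\boldsymbol B_k$, only $\boldsymbol B_1$ has parents in $\boldsymbol A_J$.

Take a proper path from $A_{t^*}$. Whenever it passes from one time block to a later one, (F3) provides an arrow of $\mathcal G^+$ between them. The path therefore visits $\boldsymbol B_1,\dots,\boldsymbol B_k$ in order. Let $U_l'$ and $U_l$ be its first and last vertices in $\boldsymbol B_l$, and put $U_0=A_{t^*}$.

For each odd $l\le k$, give the arrow leaving $U_{l-1}$ the coefficient $c_l/\sqrt n$. Give all other arrows a fixed small positive coefficient. Call this path law $P_n$, and let $\theta^*$ be the limit of $\theta_n$. Under $P_n$, the conditional law of $\boldsymbol B_l$ given the past is
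$$\pi_l(\boldsymbol b_l)\{1+\rho_l^*\zeta(u_{l-1})\zeta(u_l')\}.\tag{6}$$
Here $\pi_l$ is a fixed distribution. The coefficient $\rho_l^*$ is a nonzero constant for even $l$, and a nonzero multiple of $c_l/\sqrt n$ for odd $l$.

*Step 2: the leading terms.* Put $L=\lceil k/2\rceil$. We claim that the Taylor expansion of $\Delta$ at $\theta^*$ has no term of degree below $L$, and that its terms of degree $L$ involve only stages of odd level after $t^*$.

Let $\mathcal H$ be the set of stages in a monomial of degree at most $L$. Varying only those stages can make $\Delta$ nonzero. There must then be a chain of stages from $\boldsymbol A_J$ to $Y$ in which each stage depends on its predecessor.

A stage outside $\mathcal H$ keeps its value under $\theta^*$. It can depend only on a preceding covariate of the chosen proper path, and never across a rise to an odd level. The chain must rise to every odd level. Hence $\mathcal H$ consists of exactly one stage of each odd level, all lying on the chain.

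If the first stage of the chain were at or before $t^*$, its first two stages would both belong to $\mathcal H$. Their levels are one and at most two, which is impossible. The whole chain thus follows $t^*$, proving the claim.

*Step 3: the local limit.* Vary only the stages of odd level after $t^*$. Write $p_l$ for the resulting conditional law of $\boldsymbol B_l$. For each value $b$ of $\boldsymbol B_0$, define
$$T_{1,b}=\sum_{\boldsymbol b_1}(p_1^{\boldsymbol a}-p_1^{\boldsymbol a'})(\boldsymbol b_1\mid b)\,\zeta(u_1),$$
and, for odd $l\ge3$,
$$T_{l,b}=\sum_{\boldsymbol b_{l-1},\boldsymbol b_l}\pi_{l-1}(\boldsymbol b_{l-1})\,\zeta(u_{l-1}')\,p_l(\boldsymbol b_l\mid\boldsymbol b_{l-1},b)\,\zeta(u_l).$$

Insert (6) into (1) at the even levels. Given $b$, the difference between the laws of $\boldsymbol B_{l-1}$ under the two regimes has total mass zero. The term $1$ in (6) therefore contributes nothing, and neither does the constant part of $Y$. Up to a nonzero constant factor,
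$$\Delta=\frac1D\sum_b\ \prod_{l\text{ odd}}T_{l,b}.$$

Each $T_{l,b}$ depends only on rows of level $l$ and vanishes at $\theta^*$. At $\theta_n$, it equals a nonzero multiple of $c_l/\sqrt n$, so its gradient at $\theta^*$ is nonzero. By symmetry, neither this multiple nor the asymptotic variance of $T_{l,b}(\hat\theta)$ depends on $b$.

Given $m>0$, choose the $c_l$ so that all these quantities have standardized mean $m$. By Step 2, the terms omitted from the last display contribute $O(n^{-(L+1)/2})$ to the coefficients of $g_n$. The local limit is therefore proportional to
$$f(h)=\frac1D\sum_b\ \prod_{l\text{ odd}}\{m+\lambda_{l,b}(h)\}-m^L.$$
The $\lambda_{l,b}$ are linear. For each $b$, the variables $\xi_{l,b}=\lambda_{l,b}(Z)$ are independent and standard normal.

*Step 4: coverage.* For standard normal $\xi$, we have $\mathbb E|1+\xi/m|^{1/2}=1-1/(8m^2)+o(m^{-2})$ as $m\to\infty$. We can thus fix absolute constants $m,\delta>0$ such that
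$$\gamma=\mathbb E\{(|m+\xi|+\delta)/m\}^{1/2}<1.$$
Apply Markov's inequality to square roots and take a union bound over $b$. Outside an event of probability at most $D\gamma^{L/2}$,
$$\prod_l(|m+\xi_{l,b}|+\delta)\le(\gamma m)^L\quad\text{for all } b.$$

Suppose these inequalities hold and $f(h)=0$. Some $b$ then has $\prod_l|m+\lambda_{l,b}(h)|\ge m^L$. Put $d_l=|\lambda_{l,b}(h-Z)|$. Since
$$|m+\lambda_{l,b}(h)|\le(|m+\xi_{l,b}|+\delta)\,e^{d_l/\delta},$$
we obtain $\sum_ld_l\ge\delta L\log(1/\gamma)$. The Bessel and Cauchy–Schwarz inequalities give
$$(h-Z)^\top\Sigma^{-1}(h-Z)\ge\sum_ld_l^2\ge\delta^2L\log^2(1/\gamma).$$
By Lemma 4.1, the assertion about $C_n(ck)$ holds for any positive $c$ smaller than both $\tfrac12\delta^2\log^2(1/\gamma)$ and $\tfrac14\log(1/\gamma)$.

On the same event,
$$|f(Z)|\ge m^L(1-\gamma^L),\qquad \{\nabla f(Z)^\top\Sigma\nabla f(Z)\}^{1/2}\le\sqrt L\,(\gamma m)^L/\delta.$$
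The ratio of these bounds exceeds $z$ for large $L$. This proves the assertion about the Wald interval.

**An expansion for products.** Let $f(\xi)=\prod_{j=1}^K(m+\xi_j)-m^K$, where $\xi$ is standard Gaussian and $K\ge2$ is fixed. Put $\kappa=1/(m\sqrt K)$. Let $x=\sum_j\xi_j/\sqrt K$, and let $w\in\mathbb R^{K-1}$ be the orthogonal component of $\xi$. As $m\to\infty$, we may restrict attention to $|\xi|\le\log m$ at a cost of $o(\kappa^2)$ in probability. On this set, the remainders below are bounded by $\kappa^3$ times a power of $\log m$.

For $K=2$, Taylor expansion gives
$$f/|\nabla f|=x-\kappa(x^2+w^2)/2+\kappa^2x^3/2+o(\kappa^2).$$
For any $K$, the nearby zero set of $f$ is the graph $x=\kappa|w|^2/2+\kappa^2B(w)+o(\kappa^2)$, with $B$ a cubic polynomial. Both acceptance regions consequently have the form
$$|x-\kappa A(w)-\kappa^2B(w)+o(\kappa^2)|\le z(1+\kappa^2|w|^2/2)+o(\kappa^2).$$
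For the Wald statistic with $K=2$, we have $A=(z^2+w^2)/2$ and $B=0$. For the distance statistic, we have $A=|w|^2/2$.

Integrating first over $x$, such a region has probability
$$1-\alpha+z\varphi(z)\kappa^2\,\mathbb E\{|w|^2-A(w)^2\}+o(\kappa^2).$$
The two coverages are therefore
$$1-\alpha-\tfrac14z\varphi(z)\kappa^2(z^4+2z^2-1)+o(\kappa^2)\qquad\text{(Wald, }K=2\text{)},\tag{7}$$
$$1-\alpha-\tfrac14z\varphi(z)\kappa^2(K-1)(K-3)+o(\kappa^2)\qquad\text{(profile likelihood)}.\tag{8}$$
Since $\alpha<1/2$, we have $z^2>0.45>\sqrt2-1$. Hence (7) is below $1-\alpha$ for large $m$.

In Example 2, $\Delta$ is a product of $k$ differences of conditional probabilities, one from each stage. Path laws with $\rho_j=c_j/\sqrt n$ give the above local limit with $K=k$ and any $m$. By (8) and Lemma 4.1, $C_n(z^2)$ is not honest there when $k\ge4$.

**Part 2.** If $k=1$, every local limit is linear by Lemma 4.2. The Wald statistic is then asymptotically standard normal along every convergent sequence.

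Let $k\ge2$. Take binary covariates and $Y\in\{-1,0,1\}$. No contrasted treatment is a parent of $Y$, so
$$\Delta=\sum_vu(v)b(v).$$
Here $v$ ranges over the values of the covariate parents of $Y$. The factor $u(v)$ is the difference of their probabilities under the two regimes, and $b(v)$ is the common conditional mean of $Y$.

Generate the variables preceding $Y$ from a path law with $\zeta(1)=1$ on the covariates. Give its first arrow the coefficient $c_1/\sqrt n$, and give the others a fixed positive coefficient. Let $v^*$ be the vector of ones. Set $P(Y=\pm1\mid\text{parents})$ equal to $1/4\pm c_2/\sqrt n$ at $v^*$, and to $\eta>0$ elsewhere. The path contains a covariate parent of $Y$, so $u(v^*)$ is a nonzero multiple of $c_1/\sqrt n$. In particular, $u(v^*)$ has a nonzero gradient at the limiting law.

Both $u$ and $b$ vanish at that law, and they depend on different stages. Hence $\sqrt n(\hat u,\hat b)$ converges to a pair $(U,B)$ of independent Gaussian vectors. The Wald statistic converges to
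$$\frac{U^\top B-\mathbb EU^\top\mathbb EB}{\{B^\top\operatorname{Cov}(U)B+U^\top\operatorname{Cov}(B)U\}^{1/2}}.$$
The laws of $U$ and $B(v^*)$ do not depend on $\eta$. The other entries of $B$ have mean zero and variance $O(\eta)$.

Choose $c_1$ and $c_2$ so that $U(v^*)$ and $B(v^*)$ both have standardized mean $m$. As $\eta\to0$, the displayed statistic converges in law to the statistic in (7). Taking first $m$ large and then $\eta$ small gives limiting coverage below $1-\alpha$. ∎

### Proof of Theorem 4.6

**Part 1.** Pass to a subsequence that has a local limit and along which $\sqrt n\,|\nabla\Delta(\theta_n)|$ either diverges or stays bounded.

In the first case, the linear coefficients of $g_n$ dominate the others, so $f$ is linear and $\Lambda_n\{\Delta(\theta_n)\}\Rightarrow\chi^2_1$. Coverage follows because $\tilde C_n\supseteq C_n(z^2)$. In the second case, $\hat\sigma=O_{P_n}(n^{-1/2})$. The critical value of Theorem 4.4 is then used with probability tending to one.

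At a fixed $P$ with nonzero gradient, $\tilde C_n=C_n(z^2)$ with probability tending to one. By the quadratic approximation in the proof of Lemma 4.1, its endpoints are, to first order, the extrema of a linear function over an ellipsoid. These are the Wald endpoints.

**Part 2.** Along a subsequence with local limit $f$, the length is $O_{P_n}(F_n)$. Also $|\hat\Delta-\Delta|/F_n\Rightarrow|f(Z)|$, which is almost surely positive.

**Part 3.** Under the uniform distribution, every stage ignores its parents and $\Delta=0$. If fewer than $k$ stages are varied, no chain of dependence links $\boldsymbol A_J$ to $Y$, so $\Delta$ remains zero. All Taylor coefficients of degree below $k$ therefore vanish. By Lemma 4.2, some coefficient of degree $k$ does not. Thus $n^{k/2}g_n$ converges to a nonzero polynomial, and Lemma 4.1 gives the first assertion.

For the second, take a proper path from $\boldsymbol A_J$ with $k$ arrows. Let $P_n$ be its path law with all coefficients equal to $c'/\sqrt n$. Then $\Delta(P_n)$ is a nonzero multiple of $n^{-k/2}$. The squared Hellinger distance from $P_n$ to the uniform law is $O(c'^2/n)$. For small $c'$, the total variation distance between the two laws of the sample is therefore at most $(1-2\alpha)/2$.

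Under the uniform law, an honest interval must then contain both $0$ and $\Delta(P_n)$ with probability at least $(1-2\alpha)/2-o(1)$. Its length cannot be $o_P(n^{-k/2})$. ∎
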